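# Nearly Tight Approximation Bounds for Clustering in Software as a Service Networks with Few Applications or Small Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the SaaS clustering problem, organizations that request applications are assigned to capacitated clusters at minimum opening and installation cost. The problem is known to be NP-complete. We determine how well it can be approximated in terms of the number $\kappa$ of applications and of the cluster size, assuming that enough clusters are available. For $14\le\rho\le\ln\kappa$ we give a $\rho$-approximation algorithm that runs in time $2^{2^{O(\rho e^{-\rho}\kappa)}}$ times a polynomial. Under the Exponential Time Hypothesis, every constant ratio $\rho\geq 2$ requires doubly exponential dependence on $\kappa$, and our top exponent is optimal up to a factor $\rho^{O(1)}$. If a cluster holds at most $q$ organizations, for a large fixed $q$, approximation within $\ln q-O(\ln\ln q)$ is NP-hard, whereas the greedy algorithm attains $1+\ln q$. This hardness persists with logarithmically many applications and with any constant increase in capacity.

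*Keywords:* Software as a Service, Approximation algorithms, Hardness of approximation, Exponential Time Hypothesis

## 1. Introduction

A provider of Software as a Service (SaaS) pays for an application once on every cluster where it is installed. It therefore wants customers with similar requests to share a cluster, as far as capacity allows. Van der Gaast, Rietveld, Gabor and Zhang (2011) formalized this as the *SaaS Clustering Problem* (SaaSCP). They proved that it is NP-complete, proposed a Tabu Search heuristic, and asked which performance guarantees are possible.

Two quantities are often small in such a network: the number $\kappa$ of applications on offer, and the number $q$ of organizations that fit on a cluster. We strengthen the NP-completeness theorem to a gap theorem (Theorem 1) that is nearly tight in both. Throughout, there are at least as many clusters available as organizations.

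For the number of applications, we obtain the following trade-off between ratio and running time. Polynomial factors in the input size are omitted, $\gamma_1$ is an absolute constant, and the lower bounds assume the Exponential Time Hypothesis (ETH).

| Ratio | Attained in time | Not attainable in time |
|---|---|---|
| constant $\rho\ge14$ | $2^{2^{O(\rho e^{-\rho}\kappa)}}$ | $2^{2^{\rho^{-\gamma_1}e^{-\rho}\kappa}}$ |
| $(1-\delta)\ln\kappa$, for fixed $0<\delta<1$ and large $\kappa$ | $2^{2^{O(\kappa^{\delta}\ln\kappa)}}$ | $2^{2^{\kappa^{\delta'}}}$, for any $\delta'<\delta$ |

For a large fixed cluster size $q$, the best ratio attainable in polynomial time lies between $\ln q-O(\ln\ln q)$ and $1+\ln q$, unless $P=NP$.

The algorithms allow arbitrary demands, capacities and costs. The lower bounds need only equal demands, unit installation costs and free clusters, so they are caused by the overlap between requests.

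Section 2 defines the problem and reviews earlier work. Section 3 proves the lower bounds, Section 4 gives the algorithms, and Section 5 concludes.

## 2. Problem and Related Work

An instance has a set $I$ of $m$ organizations and a set $K$ of $\kappa$ applications. Organization $i$ requests $K_i\subseteq K$ and has total demand $D_i=\sum_{k\in K_i}d_{ik}$. Each of $n$ clusters can be opened at a level $l\in L$, with capacity $q_l$ and cost $e_l\ge0$. Installing application $k$ on a cluster costs $c_k\ge0$. Write $K(T)=\bigcup_{i\in T}K_i$ and $c(A)=\sum_{k\in A}c_k$.

A cluster of level $l$ can serve $T\subseteq I$ if $\sum_{i\in T}D_i\le q_l$, and it then costs $e_l+c(K(T))$. We seek a partition of $I$ into clusters of minimum total cost $\mathrm{OPT}$. Every organization fits on a cluster by itself. We assume $n\ge m$, as van der Gaast et al. (2011) do for their heuristic. Without this assumption, feasibility alone is NP-hard.

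An instance is *uniform* if all $D_i$ are equal, all $c_k=1$, and there is one level, of cost zero. It is described by the nonempty sets $K_i$ and the number $q$ of organizations that fit on a cluster. For integer data, split a demand of $\kappa$ over $K_i$ and use capacity $q\kappa$. We write
$$
\mathrm{OPT}_q=\min\Big\{\sum_{T\in\mathcal P}|K(T)|:\ \mathcal P\text{ partitions } I \text{ into parts of size at most } q\Big\}.
$$

By the sparsification lemma, ETH implies that satisfiability of a 3-CNF formula with $N$ clauses cannot be decided in time $2^{o(N)}$ (Impagliazzo et al., 2001). All constants hidden in $O(\cdot)$ are absolute unless we say otherwise.

### 2.1. Related Work

Van der Gaast et al. (2011) reduce from graph partitioning. In their instances clusters are free and every application has two users, so every feasible allocation is within a factor 2 of optimal.

Uniform instances with two applications per organization correspond to the SONET edge-partition problem. It is NP-hard for $q\ge3$ and has an $O(\sqrt q)$-approximation (Goldschmidt et al., 2003). For the closely related traffic grooming problem on rings with fixed capacity $q$, Amini et al. (2009) proved APX-completeness, and Flammini et al. (2008) obtained the ratio $2\ln q+o(\ln q)$.

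Finding a single cheap full cluster is the Minimum $k$-Union problem (Chlamtáč et al., 2017). Under ETH it is hard to approximate within almost polynomial factors, by Manurangsi (2017). Papp et al. (2023) transfer this hardness to balanced hypergraph partitioning. Those bounds concern instances with many applications and large clusters, and they are incomparable with ours. A best single cluster of a uniform instance can be found by trying $2^\kappa$ or $m^q$ candidates, so our bounds need a different source of hardness.

That source is set cover. We use the partition systems of Lund and Yannakakis (1994) and Feige (1998), with bounded size as in Trevisan (2001), and agreement soundness as in Moshkovitz (2015). For set cover itself the trade-off between time and ratio is singly exponential (Cygan et al., 2009; Moshkovitz, 2015). Cygan et al. (2016) obtained a doubly exponential bound for exact edge clique cover by making the parameter logarithmic, as we do.

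The main obstacle is that a cluster may hold any $q$ organizations, whereas a set cover must use prescribed sets. Section 3.3 overcomes this with a sparse subset of a vector space, in the spirit of subspace-evasive sets (Dvir and Lovett, 2012). We also use the standard random construction of lossless expanders (see Capalbo et al., 2002), and the methods of deletion and conditional expectations (Alon and Spencer, 2008).

## 3. Computational Complexity

### 3.1. The Gap Theorem

We reduce from the following consequence of the PCP theorem (Arora et al., 1998) and parallel repetition (Raz, 1998), applied to the problem 3SAT-5 of Feige (1998).

**Label cover.** There is a constant $\varepsilon_0>0$ such that, given an integer $\nu\ge1$ and a 3-CNF formula $\varphi$ with $N\ge2$ clauses, one can construct in time $N^{O(\nu)}$:

- a simple bipartite graph with sides $V,V'$, with degree $3^\nu$ on $V$ and $5^\nu$ on $V'$;
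- label sets $\Sigma,\Lambda$ of sizes $7^\nu,2^\nu$, and a map $\pi_{vu}:\Sigma\to\Lambda$ for each edge $vu$.

Labelings $\sigma:V\to\Sigma$ and $\lambda:V'\to\Lambda$ satisfy the edge $vu$ if $\pi_{vu}(\sigma(v))=\lambda(u)$. If $\varphi$ is satisfiable, some labelings satisfy every edge. Otherwise no labelings satisfy more than a fraction $2^{-\varepsilon_0\nu}$ of the edges.

**Theorem 1.** *There is an absolute constant $\gamma$ with the following property. Let $\varphi$ be a 3-CNF formula with $N\ge2$ clauses, and let $s,q,Q$ be integers with $s\ge5$ and $Q\ge q\ge s^\gamma e^s$. In deterministic time $N^{Q^\gamma}$ one can construct a number $X>0$ and a uniform instance with $m\ge N$ organizations and*
$$\kappa\le s^\gamma Q\ln(QN)$$
*applications, such that:*

*(a) if $\varphi$ is satisfiable, then $\mathrm{OPT}_q\le X$;*

*(b) if $\varphi$ is unsatisfiable, then $\mathrm{OPT}_Q>(s-4)X$.*

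The proof takes up Sections 3.2–3.4.

### 3.2. Set Cover with Marks

A *marked system* consists of elements $\mathcal E$, marks $\mathcal M$ and sets $\mathcal S$. Each element $x$ carries a set $M(x)$ of marks, and each $S\in\mathcal S$ *permits* certain marks. We say that $S$ *covers* $x$ if it permits every mark in $M(x)$.

A *mixed cover* is a pair $\mathcal F\subseteq\mathcal S$, $Z\subseteq\mathcal M$ such that every element is covered by a member of $\mathcal F$ or carries a mark in $Z$.

**Lemma 1.** *Given $\varphi$ and $s\ge5$, one can construct in time $N^{s^{O(1)}}$ a marked system with $|\mathcal S|+|\mathcal M|\le N^{O(\ln s)}$ and positive integers $n_0,r,\ell,b,d$, where $r,\ell,b\le s^{O(1)}$ and $d\le s^{O(1)}e^s$, such that:*

*(i) each element carries $r$ marks, each mark is permitted by at most $\ell$ sets, and each set permits at most $b$ marks and covers at most $d$ elements;*

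*(ii) if $\varphi$ is satisfiable, some $n_0$ sets cover all elements;*

*(iii) if $\varphi$ is unsatisfiable, every mixed cover has $|\mathcal F|+|Z|/h>(s-2)n_0$, where $h=32\ell^2$.*

*Proof.* Take the label cover instance for the least $\nu$ with $5^\nu\ge s$ and $2^{-\varepsilon_0\nu}\le s^{-7}$. Then $\nu=O(\ln s)$. Put $n_0=|V|$, $r=|\Lambda|$, $\ell=s|\Sigma|$ and $\tau=s(s-1)$.

*Gadgets.* For each $u\in V'$, identify the neighbors of $u$ with the field of order $5^\nu$. Fix distinct field elements $\xi_1,\dots,\xi_s$. Each triple $z=(u,\alpha,\beta)$, with field elements $\alpha$ and $\beta\ne0$, is a *gadget*. Its vertices are the distinct neighbors $v_j=\alpha+\beta\xi_j$, $j\in[s]$.

Every $v\in V$ lies in exactly $\Delta=3^\nu s(5^\nu-1)$ gadgets, so there are $\Delta n_0/s$ gadgets. For fixed $u$, fixed $j\ne j'$ and random $(\alpha,\beta)$, the pair $(v_j,v_{j'})$ is uniform over the ordered pairs of distinct neighbors of $u$.

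*Partition system.* A vector $\omega\in[s]^\Lambda$ *avoids* a partial map $f$ from $\Lambda$ to $[s]$ if $\omega(\lambda)\ne f(\lambda)$ on the whole domain of $f$. There are at most $(sr+1)^\tau$ partial maps whose domain has size at most $\tau$. A random $\omega$ avoids each of them with probability at least $(1-1/s)^\tau\ge e^{-s}$. Hence greedy selection finds, in time $2^{s^{O(1)}}$, a set $\Omega\subseteq[s]^\Lambda$ with
$$|\Omega|\le e^s\tau\ln(sr+1)+1$$
such that each of these maps is avoided by a member of $\Omega$.

*The system.* The elements are the triples $(z,a,\omega)$, where $z$ is a gadget, $a\in[h\tau]$ and $\omega\in\Omega$. The marks are the tuples $(z,a,\lambda,j')$ with $\lambda\in\Lambda$ and $j'\in[s]$. Let
$$M(z,a,\omega)=\{(z,a,\lambda,\omega(\lambda)):\lambda\in\Lambda\}.$$

Let $\mathcal S=V\times\Sigma$. The set $(v,\sigma)$ permits no mark of a gadget that does not contain $v$. If $v$ is the vertex $v_j$ of $z=(u,\alpha,\beta)$, then $(v,\sigma)$ permits $(z,a,\lambda,j')$ unless $\lambda=\pi_{vu}(\sigma)$ and $j'\ne j$. Thus
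$$
(v_j,\sigma)\text{ covers }(z,a,\omega)\iff\omega(\pi_{v_ju}(\sigma))=j. \tag{1}
$$

Property (i) holds with $b=\Delta h\tau rs$ and $d=\Delta h\tau|\Omega|$. For (ii), take labelings that satisfy every edge and use the sets $(v,\sigma(v))$. By (1), the element $(z,a,\omega)$ is covered from the vertex $v_j$ with $j=\omega(\lambda(u))$.

*Proof of (iii).* Fix any labeling of $V$. Say that two neighbors of $u$ *agree* if their labels have the same projection to $u$. For a random $u$, two independent random neighbors agree with probability at most $s^{-7}$. Indeed, this probability is the expected fraction of satisfied edges when each $u$ copies the projected label of a random neighbor. Conditioning on the two neighbors being distinct cannot increase it. Hence at most a fraction $s^{-5}$ of the gadgets contain two agreeing vertices.

Let $(\mathcal F,Z)$ be a mixed cover. Let $\mathcal F_z$ consist of the members of $\mathcal F$ at vertices of $z$, and let $Z_z$ consist of the marks of $z$ in $Z$. Call $z$ *exceptional* if $|\mathcal F_z|\le\tau$ and two members of $\mathcal F_z$ at different vertices have the same projection.

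Label each $v$ independently by a random $\sigma$ with $(v,\sigma)\in\mathcal F$, or arbitrarily if there is none. An exceptional gadget then has two agreeing vertices with probability at least $\tau^{-2}\ge s^{-4}$. So at most a fraction $1/s$ of the gadgets are exceptional.

Suppose $z$ is not exceptional and $|\mathcal F_z|\le\tau$. Sending $\pi_{v_ju}(\sigma)$ to $j$, for $(v_j,\sigma)\in\mathcal F_z$, defines a partial map, which some $\omega\in\Omega$ avoids. By (1), none of the $h\tau$ elements $(z,a,\omega)$ is covered. They carry disjoint sets of marks, so $|Z_z|\ge h\tau$.

Every non-exceptional gadget therefore satisfies $|\mathcal F_z|/\Delta+|Z_z|/h\ge\tau/\Delta$. Summing over the gadgets gives
$$
|\mathcal F|+\frac{|Z|}h\ \ge\ \Big(1-\frac1s\Big)\frac{\Delta n_0}s\cdot\frac\tau\Delta\ =\ \frac{(s-1)^2}{s}\,n_0\ >\ (s-2)n_0. \qquad\square
$$

### 3.3. From Set Cover to Clusters

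We take many copies of the marked system, indexed by points of a vector space. Copies that use the same set $S$ will be able to share the cost of their marks. The points are chosen so that no other kind of sharing saves much.

Put $C=2\ell$ and $G=2sb$, so that $h=8C^2$. Let $p$ be the least prime with
$$
p\ge\max\{N,\ |\mathcal S|,\ 64G^2(Q|\mathcal M|)^{2C}\}.
$$
Then $\ln p\le s^{O(1)}\ln(QN)$. Choose distinct $\alpha_S\in\mathbb F_p$ for $S\in\mathcal S$, and define
$$
u_S=(1,\alpha_S,\dots,\alpha_S^{C-1})\in\mathbb F_p^C,\qquad W_\mu=\operatorname{span}\{u_S: S\text{ permits }\mu\}.
$$
By the Vandermonde determinant, any collection of at most $C$ of the vectors $u_S$ is linearly independent. A *flat* is a set $y+W_\mu$ with $y\in\mathbb F_p^C$ and $\mu\in\mathcal M$.

**Lemma 2.** *If no set permits all marks in $M'\subseteq\mathcal M$, then $M'$ contains at most $C$ marks whose subspaces $W_\mu$ have intersection $\{0\}$.*

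*Proof.* Pick a mark in $M'$. For each of the at most $\ell$ sets that permit it, pick a mark in $M'$ that this set does not permit. We have picked at most $\ell+1\le C$ marks, and no set permits all of them.

Let $w$ lie in all their subspaces. For each picked mark, write $w$ as a combination of the at most $\ell$ vectors $u_S$ that span its subspace. Any two such expressions involve at most $2\ell=C$ vectors, so they coincide. A set with a nonzero coefficient would thus permit every picked mark. Hence $w=0$. $\square$

Call a nonempty $A\subseteq\mathbb F_p^C$ *rigid* if it has a subset $A_0$ with $|A_0|\le|A|/(2C)$ such that each point of $A\setminus A_0$ is the only common point of at most $C$ flats, each of which meets $A_0$.

**Lemma 3.** *In time $p^{O(CQ)}$ one can find $Y\subseteq\mathbb F_p^C$ with $|Y|\ge Gp^{C-1}$ that has no rigid subset of size at most $Q$.*

*Proof.* We count the rigid sets of size $j\le Q$. There are at most $jp^{j/2}\le2^jp^{j/2}$ choices for $A_0$. Each other point is determined by $C$ pairs from $A_0\times\mathcal M$, with repetitions allowed. The count is therefore at most $\big(2\sqrt p\,(Q|\mathcal M|)^C\big)^j$.

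Put each point into $Y'$ independently with probability $2G/p$, and let $R$ be the number of rigid subsets of $Y'$ of size at most $Q$. Then
$$
\mathbb E R\le\sum_{j\ge1}\Big(\frac{4G(Q|\mathcal M|)^C}{\sqrt p}\Big)^j\le1,
\qquad
\mathbb E\big[|Y'|-R\big]\ge2Gp^{C-1}-1\ge Gp^{C-1}.
$$

All rigid sets of size at most $Q$ can be listed in time $p^{O(CQ)}$. We can therefore decide the points one by one, never decreasing the conditional expectation of $|Y'|-R$. Deleting one point from each of the $R$ rigid subsets then gives $Y$. $\square$

**The intermediate instance.** The organizations are the pairs $(y,x)\in Y\times\mathcal E$. There is a *point application* $y$ for each $y\in Y$. There is also a *flat application* $(\mu,y+W_\mu)$ for each mark $\mu$ and each coset of $W_\mu$. Organization $(y,x)$ requests the $r+1$ applications
$$
\{y\}\cup\{(\mu,\,y+W_\mu):\mu\in M(x)\}.
$$
Let $K'$ be the set of all these applications, and let $\mathrm{OPT}'_q$ denote the optimum of this uniform instance.

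**Lemma 4.** *If $\varphi$ is satisfiable and $q\ge Gd$, then $\mathrm{OPT}'_q\le(1+1/s)n_0|Y|$. If $\varphi$ is unsatisfiable, then $\mathrm{OPT}'_Q>(s-2)n_0|Y|$.*

*Proof.* Suppose $\varphi$ is satisfiable. Take a cover by $n_0$ sets, and assign each element to one set that covers it.

Fix a set $S$ of the cover. The $p^{C-1}$ lines with direction $u_S$ partition $\mathbb F_p^C$. On each line, split the points of $Y$ into as few groups of size at most $G$ as possible. This gives at most $|Y|/G+p^{C-1}\le2|Y|/G$ groups. For each group, form the cluster of all $(y,x)$ with $y$ in the group and $x$ assigned to $S$. It has at most $Gd$ members.

Every mark $\mu$ that occurs in this cluster is permitted by $S$. Hence $u_S\in W_\mu$, and $y+W_\mu$ is the same for all $y$ in the group. The cluster thus needs only the points of its group and at most $b$ flat applications. The clusters of $S$ cost at most $|Y|+2b|Y|/G=(1+1/s)|Y|$ in total, which proves the first claim.

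For the second claim, take any partition into clusters of size at most $Q$. We build a mixed cover $(\mathcal F_y,Z_y)$ for every $y\in Y$, starting from empty sets.

For each cluster $T$, form a bipartite graph on its applications. Join $y$ to $(\mu,y+W_\mu)$ whenever some $(y,x)\in T$ has $\mu\in M(x)$. Apply the following rules for as long as possible.

1. If a flat application with mark $\mu$ has at most $h$ remaining neighbors, delete it and add $\mu$ to $Z_y$ for each remaining neighbor $y$.
2. If some set $S$ permits the marks of all remaining neighbors of a point $y$, delete $y$ and add one such $S$ to $\mathcal F_y$.

We claim that the whole graph is deleted. Suppose not, and let $A$ be the set of remaining points. It is nonempty, since rule 1 removes isolated flat applications, and $|A|\le Q$. Since rule 2 does not apply, Lemma 2 gives for each $y\in A$ at most $C$ remaining flats whose only common point is $y$. Since rule 1 does not apply, each of these flats contains more than $h$ points of $A$.

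Sample each point of $A$ independently with probability $1/(4C)$. Call $y$ *bad* if one of its chosen flats contains no sampled point. This has probability at most
$$Ce^{-h/(4C)}=Ce^{-2C}\le\frac1{4C}.$$
Let $A_0$ consist of the sampled points and the bad points. For some outcome, $|A_0|\le|A|/(2C)$. Then $A$ is rigid, contrary to Lemma 3. This proves the claim.

Now let $(y,x)\in T$, and consider the moment when $y$ is deleted. If all flat applications of $(y,x)$ are still present, the set added to $\mathcal F_y$ covers $x$. Otherwise one of them was deleted while $y$ was present, and its mark lies in $Z_y$. So once all clusters have been processed, each $(\mathcal F_y,Z_y)$ is a mixed cover.

Each installed point application contributed at most one set, and each installed flat application at most $h$ marks. By Lemma 1(iii), the cost of the partition is at least
$$
\sum_{y\in Y}\Big(|\mathcal F_y|+\frac{|Z_y|}h\Big)>(s-2)n_0|Y|. \qquad\square
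$$

### 3.4. Reducing the Number of Applications

A cluster of size at most $Q$ uses at most $Q'=(r+1)Q$ applications of $K'$. We hash $K'$ into a small set while nearly preserving the sizes of all such subsets, up to a common factor. Put $g=\lceil s\ln(3|K'|)\rceil$.

**Lemma 5.** *In time $N^{Q^{O(1)}}$ one can find maps $\psi_1,\dots,\psi_g:K'\to[8sQ']$ such that the sets $\Gamma(A)=\{(j,\psi_j(k)):j\in[g],\,k\in A\}$ satisfy*
$$
(1-1/s)\,g|A|\le|\Gamma(A)|\le g|A|\qquad\text{for all }A\subseteq K'\text{ with }|A|\le Q'.
$$

*Proof.* The upper bound always holds. Choose all values independently and uniformly. For a fixed nonempty $A$, reveal its $g|A|$ values one at a time. Whatever the earlier values are, each repeats an earlier value of the same map with probability at most $1/(8s)$. With $a=\lceil g|A|/s\rceil$, the lower bound fails with probability at most
$$
\binom{g|A|}{a}(8s)^{-a}\le(e/8)^a\le e^{-a}\le(3|K'|)^{-|A|}.
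$$
The expected number of failing sets is thus at most $\sum_{j\ge1}3^{-j}<1$.

Fix the values by the method of conditional expectations. There are at most $(|K'|+1)^{Q'}$ sets $A$, and each conditional probability is computed by listing at most $(8sQ')^{gQ'}$ assignments. Since $|K'|\le p^C(1+|\mathcal M|)$, we have $\ln|K'|\le s^{O(1)}\ln(QN)$. Both counts are therefore $N^{Q^{O(1)}}$. $\square$

*Proof of Theorem 1.* Keep the organizations of the intermediate instance. Let $K=[g]\times[8sQ']$, and replace each requested set $A$ by $\Gamma(A)$. Then
$$\kappa=8sQ'g\le s^{O(1)}Q\ln(QN),\qquad m\ge|Y|\ge p\ge N,\qquad Gd\le s^{O(1)}e^s,$$
and all steps take time $N^{Q^{O(1)}}$. Choose $\gamma$ larger than all these implicit exponents, and put $X=g(1+1/s)n_0|Y|$.

The map $\Gamma$ preserves unions. By Lemma 5, the cost of each cluster of size at most $Q$ is multiplied by a factor between $(1-1/s)g$ and $g$. Lemma 4 now gives (a). If $\varphi$ is unsatisfiable, it gives
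$$
\mathrm{OPT}_Q>\Big(1-\frac1s\Big)g(s-2)n_0|Y|=\frac{(s-1)(s-2)}{s+1}X>(s-4)X. \qquad\square
$$

### 3.5. Consequences

**Corollary 1.** *There is an absolute constant $\gamma_1$ such that the following hold, already for uniform instances.*

*(a) For every constant $\rho\ge2$, approximation within $\rho$ is NP-hard on instances with $\kappa\le\rho^{\gamma_1}e^\rho\ln m$. Under ETH, no $\rho$-approximation algorithm runs in time $2^{2^{\rho^{-\gamma_1}e^{-\rho}\kappa}}$ times a polynomial.*

*(b) Under ETH, for constants $0<\delta'<\delta<1$, no algorithm attains the ratio $(1-\delta)\ln\kappa$ for all large $\kappa$ in time $2^{2^{\kappa^{\delta'}}}$ times a polynomial.*

*Proof.* Apply Theorem 1 with $Q=q=\lceil s^\gamma e^s\rceil$. Then
$$
\kappa\le s^{O(1)}e^s\ln N, \tag{2}
$$
and an algorithm with ratio at most $s-4$ decides whether $\varphi$ is satisfiable.

For (a), take $s=\lceil\rho\rceil+4$. The reduction takes polynomial time, and (2) gives $\kappa\le\rho^{\gamma_1}e^\rho\ln N$ for a suitable absolute $\gamma_1$. As $N\le m$, this proves NP-hardness. An algorithm with the stated running time would decide satisfiability in time $2^{N^{\ln2}}$ times a polynomial, which is $2^{o(N)}$.

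For (b), put $\kappa_0=\lfloor(\ln N)^{1/\delta'}\rfloor$ and $s=\lceil(1-\delta)\ln\kappa_0\rceil+4$. For large $N$, (2) gives
$$\kappa\le(\ln\kappa_0)^{O(1)}\kappa_0^{1-\delta+\delta'}\le\kappa_0 .$$
Add unused applications until $\kappa=\kappa_0$. Since $Q$ is polylogarithmic in $N$, the reduction takes quasi-polynomial time. Since $\kappa^{\delta'}\le\ln N$, the total time is again $2^{o(N)}$. $\square$

**Corollary 2.** *Fix a sufficiently large $q$ and any $Q\ge q$. Unless $P=NP$, no polynomial algorithm for uniform instances always finds a partition into clusters of size at most $Q$ with cost at most*
$$(\ln q-\gamma\ln\ln q-5)\,\mathrm{OPT}_q.$$
*This holds even when $\kappa=O(\ln m)$, with a constant that depends on $Q$.*

*Proof.* Apply Theorem 1 with $s=\lfloor\ln q-\gamma\ln\ln q\rfloor$, for which $s^\gamma e^s\le q$. $\square$

## 4. Approximation Algorithms

We return to general instances. Corollary 2 is matched by a standard argument.

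**Remark 1.** Suppose no cluster can hold more than $q$ organizations, with $q$ fixed. List all groups that fit on a cluster, each with its least cost. The greedy algorithm for weighted set cover with sets of size at most $q$ has ratio $1+\frac12+\dots+\frac1q\le1+\ln q$ (Chvátal, 1979). Removing repeated organizations turns the cover into an allocation of no greater cost.

To match Corollary 1, we guess a coarse description of an optimal allocation. It supplies a cheap way to place the last organizations, which lets a greedy procedure stop early. Fix an integer $1\le t\le\kappa$, and put
$$B=\sum_{j=0}^t\binom\kappa j\le\min\{2^\kappa,(e\kappa/t)^t\}.$$

### 4.1. Terminology

- A *reserve* is a pair $(U,E)$ with $U\subseteq K$ and $E\ge0$. The *value* of a list $\mathcal R$ of reserves is $\operatorname{val}(\mathcal R)=\sum_{(U,E)\in\mathcal R}(E+c(U))$.
- An *option* of organization $i$ is a reserve $(U,E)\in\mathcal R$ together with a level $l$ such that $K_i\subseteq U$, $e_l\le E$ and $D_i\le q_l$. The list is *admissible* if every organization has an option.
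- The *weight* $w_i$ is the minimum of $D_i(e_l+c(U))/q_l$ over the options of $i$. We write $w(T)=\sum_{i\in T}w_i$.

### 4.2. The Algorithm

**1. Enumeration phase.** For each $e^*\in\{e_l:l\in L\}$, generate all lists of at most $B$ reserves with $E\in\{0,e^*/B,2e^*/B,\dots,e^*\}$. Run phases 2 and 3 for each admissible list, and return the cheapest allocation found.

**2. Greedy phase.** Put $\eta=1/(\kappa+5)$. For every $A\subseteq K$ and $l\in L$, consider the unassigned organizations with $K_i\subseteq A$. Among them find a group $T$ of demand at most $q_l$ whose weight is within a factor $1+\eta$ of the maximum. This is a knapsack problem, which can be solved to that accuracy in time polynomial in the input size and $1/\eta$ (Ibarra and Kim, 1975).

If $w(T)>0$, the *price* of $T$ is $(e_l+c(A))/w(T)$. If some group has price at most 1, open a cluster for a group of least price and repeat. Otherwise go to phase 3.

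**3. Completion phase.** For each unassigned $i$, take an option that attains $w_i$, and let $p_i=e_l+c(U)$ be its cost. If $p_i=0$, give $i$ its own cluster at no cost. Divide the others into batches according to their reserve and the integer $j$ with $2^{j-1}<p_i\le2^j$. Pack each batch by First Fit, using the level of largest capacity among the chosen options of its members.

### 4.3. Analysis

**Lemma 6.** *Phase 1 generates an admissible list with $\operatorname{val}(\mathcal R)\le2\,\mathrm{OPT}$ and $w(I)\le(\kappa/t)\,\mathrm{OPT}$.*

*Proof.* Fix an optimal allocation, and let $e^*$ be its largest opening cost. The *core* of one of its clusters $T$ consists of the $t$ most expensive applications in $K(T)$, with ties broken by a fixed order. If $|K(T)|<t$, the core is $K(T)$. There are at most $B$ different cores.

For each core $P$ that occurs, let $U_P$ be the union of the sets $K(T)$ over the clusters with core $P$. Let $E_P$ be the largest opening cost among these clusters, rounded up to a multiple of $e^*/B$ (and $E_P=0$ if $e^*=0$). The list of the pairs $(U_P,E_P)$ is generated in phase 1. It is admissible, and its value is at most $\mathrm{OPT}+e^*\le2\,\mathrm{OPT}$.

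If $|P|<t$, then $U_P=P$. If $|P|=t$, each of the at most $\kappa-t$ applications in $U_P\setminus P$ costs no more than the cheapest member of $P$, and so at most $c(P)/t$. In both cases $c(U_P)\le(\kappa/t)c(P)$. An optimal cluster $T$ with core $P$ and level $l$ therefore satisfies
$$
w(T)\le e_l+c(U_P)\le\frac\kappa t\big(e_l+c(K(T))\big).
$$
Summing over the clusters proves the lemma. $\square$

**Lemma 7.** *Phase 3 assigns a set $I'$ of organizations at cost at most $4w(I')+4\operatorname{val}(\mathcal R)$.*

*Proof.* Consider a batch $T$ with reserve $(U,E)$, index $j$ and chosen capacity $\bar q$. Each of its clusters costs at most $2^j$. First Fit leaves at most one cluster half full or less, so it opens at most $1+2\sum_{i\in T}D_i/\bar q$ clusters. Since $w_i\ge2^{j-1}D_i/\bar q$, the batch costs at most $2^j+4w(T)$.

The batches of one reserve have distinct indices $j$, each with $2^j<2(E+c(U))$. Their terms $2^j$ thus sum to at most $4(E+c(U))$. $\square$

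**Theorem 2.** *For every instance with $n\ge m$ and every integer $1\le t\le\kappa$, the algorithm finds an allocation of cost at most $(\ln(\kappa/t)+14)\,\mathrm{OPT}$. Its running time is $2^{O(\kappa(e\kappa/t)^t)}$ times a polynomial in the input size.*

*In particular, each ratio $\rho$ with $14\le\rho\le\ln\kappa$ is attained in time $2^{2^{O(\rho e^{-\rho}\kappa)}}$ times a polynomial.*

*Proof.* Phase 1 generates $|L|\,2^{O(\kappa B)}$ lists. Each is processed in time $2^\kappa$ times a polynomial, which gives the running time.

Consider the list of Lemma 6, and put $H=(1+\eta)\mathrm{OPT}$. Suppose the unassigned organizations have total weight $W>0$. The optimal clusters, restricted to these organizations, have total weight $W$ and total cost at most $\mathrm{OPT}$. One of them has cost at most $\mathrm{OPT}/W$ per unit of weight. Hence the least price found in phase 2 is at most $H/W$.

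A step that lowers the unassigned weight from $W$ to $W'$ therefore costs at most
$$(W-W')\min\{1,H/W\}\le\int_{W'}^W\min\{1,H/x\}\,dx.$$
The initial weight is at most $(\kappa/t)H$, so phase 2 costs at most $H(1+\ln(\kappa/t))$.

When phase 2 stops, either $W=0$ or $H/W>1$, so $W\le H$. By Lemma 7, phase 3 costs at most $4H+8\,\mathrm{OPT}$. Since $\eta(5+\ln(\kappa/t))\le1$, the total cost is at most
$$
(1+\eta)\big(5+\ln(\kappa/t)\big)\mathrm{OPT}+8\,\mathrm{OPT}\le\big(\ln(\kappa/t)+14\big)\mathrm{OPT}.
$$

For the last statement, take $t=\lceil\kappa e^{14-\rho}\rceil$. Then $\ln(\kappa/t)+14\le\rho$ and $t=O(\kappa e^{-\rho})$. As $\rho e^{-\rho}$ is decreasing and $\rho\le\ln\kappa$, we also have $\ln\kappa\le\rho e^{-\rho}\kappa$. Hence $\ln(\kappa B)\le\ln\kappa+t\rho=O(\rho e^{-\rho}\kappa)$. $\square$

Taking $\rho=(1-\delta)\ln\kappa$ gives the upper bound in the second row of the table in Section 1.

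## 5. Conclusion

We have strengthened the NP-completeness of the SaaSCP to inapproximability bounds that are nearly tight when enough clusters are available. Under ETH, a small catalogue of applications helps only at doubly exponential cost, and accepting a large constant ratio $\rho$ divides the top exponent by $e^\rho$, up to a power of $\rho$. For a fixed cluster size $q$, the greedy ratio is optimal up to an additive $O(\ln\ln q)$ unless $P=NP$, and no constant amount of extra capacity changes this.

These results are asymptotic, and we have not optimized the constants. They leave open the best ratios for very small $q$, and the best polynomial-time ratio when both $\kappa$ and $q$ are unrestricted.
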